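# Local Reconstruction of Algebraic Properties of Matrices and Tensors

Claude

*Autonomous unpublished manuscript*

**Abstract**

David, Goldenberg and Krauthgamer showed that a matrix close to low rank can be reconstructed locally, with a number of queries that depends neither on its dimensions nor on the field. We prove that this phenomenon extends from determinants to arbitrary polynomial identities.

Our main result applies to every hereditary property $\mathcal P$ of matrices or tensors that is defined by polynomial equations, possibly infinitely many. Entries lie in a projective space over an algebraically closed field. For every $\gamma>0$ and every input $M$, a local algorithm making $O_{\mathcal P,\gamma}(1)$ queries gives access to some $M'\in\mathcal P$ whose normalized Hamming distance from $M$ is within $\gamma$ of the optimum. Moreover, random subarrays of constant size determine the optimum up to $\gamma$. This last statement fails without points at infinity, and it fails over the reals. Earlier general theorems on hereditary properties require a fixed finite alphabet.

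Over an arbitrary field, we deduce an algebraic version of the hypergraph removal lemma and a robustness theorem for polynomial functional equations. For tensor properties determined by linear restrictions of bounded size, we also give a reconstructor that stays inside the given field and has polynomial error bounds.

**Key words:** local reconstruction, property testing, hereditary properties, removal lemma, polynomial identities, tensors.

## 1 Introduction

Consider a large matrix whose entries ought to obey a system of polynomial identities, and assume that an adversary has overwritten some of them. We would like to restore the identities while changing as few entries as possible. We would also like to do so *locally*, in the sense of Saks and Seshadhri [SS10], computing each repaired entry from a few entries of the input.

David, Goldenberg and Krauthgamer [DGK16] treated one such system, the vanishing of all $(d+1)\times(d+1)$ minors. From a matrix that is $\epsilon$-close to rank $d$, they locally reconstruct a rank-$d$ matrix at distance $O(\sqrt{d\epsilon})$, over every field. They also point to the related repair model of Austin and Tao [AT10]. In that model *every* hereditary property of partite hypergraphs can be repaired locally, but the alphabet is fixed and finite.

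Thus one result handles a single property over every field, and the other handles every hereditary property over a finite alphabet. The two cannot simply be merged. For instance, the hereditary property "all entries are distinct" is invisible to samples of constant size. We show that a general theory over infinite alphabets does exist for properties defined by polynomial equations.

### 1.1 Reconstruction of Algebraic Properties

An *array* of order $r$ and *format* $(n_1,\dots,n_r)$ is a function on $[n_1]\times\dots\times[n_r]$. A *subarray* is obtained by choosing a sequence of distinct indices in each of the $r$ directions. We write $\Delta$ for normalized Hamming distance. Entries lie in a projective space $\mathbb P^m(\mathbb F)$, the basic case being $\mathbb P^1(\mathbb F)=\mathbb F\cup\{\infty\}$.

**Definition 1.1 (Algebraic Property).** *Fix $r$ and $m$, and let $\Lambda$ be $\mathbb Z$ or an at most countable field. An* identity *is a polynomial over $\Lambda$ in the coordinates of the entries of an array of some format, homogeneous in each entry. An* algebraic property *$\mathcal P$ is given by any set of identities. An array over a field that is a $\Lambda$-algebra belongs to $\mathcal P$ if each identity vanishes on all its subarrays of the matching format.*

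Every property that passes to subarrays and is Zariski closed in each format has this form, because countably many equations define it. In particular, every hereditary property of arrays over a finite alphabet is algebraic.

Let $\Delta(M,\mathcal P)$ be the distance from $M$ to the nearest member of $\mathcal P$ with the same format and field, or $1$ if there is none. Let $\Delta_s(M,\mathcal P)$ be the expectation of $\Delta(S,\mathcal P)$ over a uniformly random $s\times\dots\times s$ subarray $S$. Restricting a nearest member shows that $\Delta_s(M,\mathcal P)\le\Delta(M,\mathcal P)$.

**Definition 1.2 (Local Reconstruction).** *A* local algorithm *has a randomized preprocessing phase, which reads at most $q_{\rm prep}$ entries of $M$, and a deterministic query phase. Given a position $\mathbf i$ and the outcome of preprocessing, the query phase reads at most $q_{\rm query}$ entries and returns $M'_{\mathbf i}$. The algorithm is a* $\gamma$-optimal reconstructor *for $\mathcal P$ if on every input:*

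1. *$M'\in\mathcal P$; and*
2. *$\Delta(M,M')\le\Delta(M,\mathcal P)+\gamma$ with probability at least $2/3$.*

**Theorem 1.3 (Main Theorem).** *For every algebraic property $\mathcal P$ and every $\gamma>0$ there is $s$ such that the following hold, for every algebraically closed field $\mathbb F$ and every format with all sides at least $s$.*

1. *Every array $M$ satisfies $\Delta(M,\mathcal P)\le\Delta_s(M,\mathcal P)+\gamma$.*
2. *If $\mathcal P$ has a member of this format, then it has a local $\gamma$-optimal reconstructor with $q_{\rm prep},q_{\rm query}\le s$.*

The proof appears in Section 3. Three remarks are in order. First, the input need not be close to $\mathcal P$, and for integer identities one value of $s$ serves all characteristics.

Second, the theorem concerns query complexity only. We obtain $s$ by compactness and give no explicit bound. A fixed list of polynomial tests decides which entries are kept, but the replacement values come from a non-constructive choice.

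Third, both assumptions on the entries are needed.

**Proposition 1.4.** *Part 1 of Theorem 1.3 is false if entries must lie in $\mathbb C$, and it is false if they must lie in $\mathbb P^1(\mathbb R)$. Both failures occur for matrices and a single identity.*

**Applications.** If bad entries may be erased instead of replaced, both assumptions disappear. For finite sets $V_1,\dots,V_k$ and $D\subseteq[k]$, write $V_D=\prod_{a\in D}V_a$.

**Theorem 1.5 (Algebraic Removal Lemma).** *For all $k,d$ and $\gamma>0$ there is $\delta>0$ such that the following holds. Let $\mathbb F$ be any field, let $f_D:V_D\to\mathbb F^d$ for $D\subseteq[k]$, and let $P$ be a polynomial over $\mathbb F$ of degree at most $d$. Suppose that*
$$P\big((f_D(u_D))_{D\subseteq[k]}\big)=0$$
*for all but a $\delta$-fraction of $u\in V_{[k]}$. Then there are sets $E_D\subseteq V_D$ of density at most $\gamma$ such that the equation holds whenever $u_D\notin E_D$ for all $D$.*

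When $P$ is a monomial, this is the hypergraph removal lemma [Gow07, NRS06, RS04]. For another example, color the edges of an $n$-vertex graph with arbitrarily many colors. Encode the colors by nonzero rationals and non-edges by $0$. Let $P$ be the product of the labels on the edges of a fixed $k$-vertex graph $H$ and of their pairwise differences. The theorem says that $o(n^k)$ rainbow copies of $H$ can be destroyed by deleting $o(n^2)$ edges.

Rubinfeld [Rub99] studied which functional equations $P(f(x-y),f(x+y),f(x),f(y))=0$ are robust, and gave sufficient conditions on $P$. With erasures in place of corrections, no condition on $P$ is needed.

**Corollary 1.6.** *For all $k\ge2$, $d$ and $\gamma>0$ there is $\delta>0$ such that the following holds. Let $L_i=a_ix+b_iy$, $i\in[k]$, be integer linear forms. Let $G$ be a finite abelian group whose order is coprime to $a_ib_j-a_jb_i$ for all $i\ne j$. Let $f$ map $G$ to any field, and let $P$ have degree at most $d$. If $P(f(L_1),\dots,f(L_k))=0$ for all but a $\delta$-fraction of $(x,y)\in G^2$, then there is $E\subseteq G$ of density at most $\gamma$ such that the equation holds whenever no $L_i(x,y)$ lies in $E$.*

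**Related Work.** Testability of all hereditary properties is due to Alon and Shapira [AS08] for graphs and to Rödl and Schacht [RS09] for hypergraphs. Austin and Tao [AT10] extended it to finitely colored directed hypergraphs and studied local repair; theirs is the closest work to Theorem 1.3. Ordered matrices over finite alphabets are treated in [ABF17], and distance estimation for graphs in [FN07]. The semialgebraic testers of [FPS16] assume algebraic structure in the input, whereas our input is arbitrary.

For matrix rank, much stronger quantitative results are known. These include field-independent testers [KS03, BLWZ19] and non-local approximation schemes [BBB+19, CFG+24]. We do not improve those bounds.

### 1.2 Reconstruction Inside an Arbitrary Field

Low rank can be restored without leaving the field. Our second result derives this from invariance under linear maps. View an array with entries in $\mathbb F$ as a multilinear form. A *restriction* of it is obtained by composing each argument with a linear map. Call $\mathcal P$ *$k$-determined* if it is closed under restrictions and contains every array all of whose $k\times\dots\times k$ restrictions are in $\mathcal P$.

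Matrix rank at most $d$ is $(d+1)$-determined. Over a finite field, every restriction-closed property is $k$-determined for some $k$ [BDR22, Corollary 1.3.3 and Remark 1.6.3]. Examples are bounded tensor rank, slice rank, partition rank and analytic rank. Over infinite fields the same holds for restriction-closed properties defined by equations [Dra19], such as bounded border rank.

**Theorem 1.7.** *For all $r,k$ there is $C$ such that, over every field and for every $s\ge2$, there is a local algorithm with $q_{\rm prep}\le s^r$ and $q_{\rm query}\le C$ that behaves as follows. It reads the $s\times\dots\times s$ array $S$ spanned by $s$ independent uniform positions of $M$. Every $k\times\dots\times k$ restriction of its output $M'$ is a restriction of $S$. With probability at least $5/6$,*
$$\Delta(M,M')\le \frac{C\ln s}{s}.$$

For $k$-determined $\mathcal P$, it follows that $S\in\mathcal P$ implies $M'\in\mathcal P$. Suppose that $M$ is $\epsilon$-close to $\mathcal P$ for a small $\epsilon$, and take $s=\lfloor(6\epsilon)^{-1/r}\rfloor$. Then $S$ avoids the corrupted entries with probability at least $5/6$. So with probability at least $2/3$ we reconstruct a member of $\mathcal P$ at distance $O_{r,k}(\epsilon^{1/r}\log(1/\epsilon))$. For matrices this recovers the $\sqrt\epsilon$ of [DGK16], apart from the logarithm and a worse dependence on $d$.

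### 1.3 Technical Contribution

The algorithm of [DGK16] fixes a core of rows $R$ and columns $C$, and outputs $M_{i,C}(M_{R,C})^{-1}M_{R,j}$. For general identities no such formula exists. An entry may be only partly constrained by its row and column, and the constraints may vary across the array. They may also have poles, as in the matrix $1/(u_i-v_j)$.

We keep the idea of a core, but record only *which polynomials vanish* on the entries we read. This information is a prime ideal. Sampling from larger and larger arrays gives, in the limit, an exchangeable random prime ideal. The proof then has three steps.

1. Exchangeability forces the fields generated by different parts of the array to be linearly disjoint over their overlaps. A nearest member of $\mathcal P$, which the algorithm cannot see, creates no additional dependencies of an entry on its lower-dimensional data.
2. Hilbert's basis theorem and Lebesgue's density theorem then give a finite template of prime ideals that describes most of the input.
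3. We realize the template generically in a large valued field, where all identities hold and no denominator vanishes. Reducing back to $\mathbb F$ preserves the identities. Generic freeness lets us arrange that the reduction returns the input at every position that fits the template.

The compactness framework follows Austin and Tao [Aus08, AT10]. The representation by uniform variables is that of Aldous and Hoover (see [Kal05]), and the use of density points follows Elek and Szegedy [ES12]. The first step is a random analogue of arguments about independent systems and canonical bases in stability theory [She90].

### 1.4 Relation to Property Testing

By Theorem 1.3, the distance to any algebraic property can be estimated from constantly many random subarrays. Checking whether these subarrays belong to $\mathcal P$ gives a tester with one-sided error. Testing extends to the non-partite setting as well.

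**Corollary 1.8.** *Let $\mathbb F$ be algebraically closed. Let $\mathcal H$ be a property of functions $G:V^r\to\mathbb P^m(\mathbb F)$ that is preserved by relabeling and deleting vertices, and is Zariski closed for each finite $V$. For every $\gamma>0$ there is $s'$ such that the following holds when $|V|\ge s'$. If $s'$ random vertices induce a member of $\mathcal H$ with probability at least $1-\gamma/8$, then $G$ is $\gamma$-close to $\mathcal H$.*

Confining the labels to a finite set recovers testability of hereditary graph and hypergraph properties [AS08, RS09]. For $k$-determined properties, Theorem 1.7 shows that a sample of side $O_{r,k}(\gamma^{-1}\log(1/\gamma))$ suffices for one-sided testing.

## 2 Preliminaries

In Sections 2–4, fields and homomorphisms are over $\Lambda$. We assume $\gamma<1$. A projective point is represented by the vector whose first nonzero coordinate is $1$.

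Theorem 1.3 also covers entries in a product of projective spaces, by the Segre embedding. Its image is defined by integer equations. A multihomogeneous equation becomes a set of equations in Segre coordinates after multiplication by all monomials that equalize its degrees.

Subfields $L_1,L_2$ of a field are *linearly disjoint* over a common subfield $L_0$ if elements of $L_1$ that are linearly independent over $L_0$ remain so over $L_2$. Equivalently, multiplication is injective on $L_1\otimes_{L_0}L_2$.

A *place* of a field $\Omega$ into $\mathbb F$ is a valuation ring $\mathcal O$ of $\Omega$ with a homomorphism $\rho:\mathcal O\to\mathbb F$ whose kernel is the maximal ideal. To *reduce* a point of $\mathbb P^m(\Omega)$, scale it so that its coordinates lie in $\mathcal O$ and one of them is $1$, and apply $\rho$. Entrywise reduction preserves every identity.

**Fact 2.1** (Chevalley; [AM69, Lemma 5.19 and Theorem 5.21])**.** *Every homomorphism from a subring of a field $\Omega$ to an algebraically closed field extends to a place of $\Omega$.*

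**Fact 2.2** (Generic freeness; [Eis95, Theorem 14.4])**.** *If $A$ is a Noetherian domain and $A'$ is a finitely generated $A$-algebra, then $A'[1/h]$ is a free $A[1/h]$-module for some nonzero $h\in A$.*

The next fact is also standard, and is proved in Appendix A.

**Fact 2.3.** *Let $L_1,L_2$ be extensions of a field $L_0$, let $T$ be a transcendence basis of $L_1$ over $L_0$, and let $C=L_2\otimes_{L_0}L_1$. Every minimal prime of $C$ meets the polynomial ring $L_2[T]$ only in $0$. If $C$ is a domain, then every nonzero ideal of $C$ contains a nonzero element of $L_2[T]$.*

**Fact 2.4** (Box-norm inequality; see [Gow07])**.** *Let $D\neq\emptyset$ and $g:[N]^D\to\mathbb R$. For $a\in D$, let $h_a:[N]^D\to[-1,1]$ be independent of coordinate $a$. Then*
$$\Big|\mathop{\mathbb E}_{e}\,g(e)\prod_{a\in D}h_a(e)\Big|^{2^{|D|}}\le\mathop{\mathbb E}_{e^0,e^1}\prod_{\sigma\in\{0,1\}^D}g\big((e_a^{\sigma_a})_{a\in D}\big).$$

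We also use that a conditional distribution between standard Borel spaces can be realized as a Borel function of the condition and an independent uniform variable in $[0,1]$.

## 3 Local Reconstruction of Algebraic Properties

This section proves Theorem 1.3. We state a main lemma and deduce the theorem from it. We then reduce the lemma to two claims, whose proofs complete the section.

### 3.1 Types and Rules

Let $I=\mathbb Z\setminus\{0\}$. Negative indices will stand for the core. To each position $\mathbf i\in I^r$ attach two blocks of $m+1$ variables, a *visible* block $x_{\mathbf i}$ and a *hidden* block $w_{\mathbf i}$. They represent the input and a nearest member of $\mathcal P$, respectively. Let $R$ be the polynomial ring over $\Lambda$ in all these variables. It is countable.

Assign nonzero vectors over some field to all blocks. The *type* of this assignment is the prime ideal of polynomials that vanish on it. Let $X$ be the set of primes of $R$ that contain no entire block. Each $\mathfrak p\in X$ is the type of the tautological assignment in the field $K=\operatorname{Frac}(R/\mathfrak p)$.

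The set $X$ is closed in $\{0,1\}^R$, so it is compact and metrizable. An event is *finitary* if it is decided by the vanishing of finitely many polynomials. Such events are clopen. An example is the event $\mathsf{Agree}$ that $x_{\mathbf 1}$ and $w_{\mathbf 1}$ are proportional, where $\mathbf 1=(1,\dots,1)$.

Let $\mathcal M$ be the set of Borel probability measures on $X$ such that:

- the measure is invariant under finitely supported permutations of $I$, applied separately in each direction; and
- almost surely, all identities of $\mathcal P$ hold on all subarrays of $w$.

This set is closed under weak limits, and hence compact.

**Definition 3.1.** *A* rule *is an integer $t$ together with a finitary event $\mathsf{Keep}$ that involves only visible variables with indices in $\{-t,\dots,-1,1\}$.*

*A* core *of $M$ is a list of $t$ indices in each direction, with repetitions allowed. The* neighborhood *of a position $\mathbf i$ is the array of side $t+1$ spanned by the core and $\mathbf i$. The position is* kept *if its neighborhood satisfies $\mathsf{Keep}$, with the core in the role of the negative indices.*

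*The rule is* valid *if the following holds for every algebraically closed $\mathbb F$, every format, and every array $Z$ of side $t$ that extends to a neighborhood satisfying $\mathsf{Keep}$. There is a function $\operatorname{Out}$ such that, whenever a core of $M$ spans $Z$, the array*
$$M'_{\mathbf i}=\operatorname{Out}(\mathbf i,\text{neighborhood of }\mathbf i)$$
*belongs to $\mathcal P$ and agrees with $M$ at all kept positions.*

**Lemma 3.2 (Main Lemma).** *For every $\mu\in\mathcal M$ and $\eta>0$ there is a valid rule with $\mu(\mathsf{Keep})>\mu(\mathsf{Agree})-\eta$.*

### 3.2 Proof of the Main Theorem

Take $\eta=\gamma/2$. For a fixed rule, the inequality in Lemma 3.2 defines an open subset of $\mathcal M$. Choose finitely many valid rules whose open sets cover $\mathcal M$. Let $\kappa_j(M)$ be the probability that rule $j$ keeps a uniform position when the core is uniform. Put $\kappa(M)=\max_j\kappa_j(M)$, or $0$ if there are no rules.

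We claim that for all large $s$, all $\mathbb F$, and all $M$ with sides at least $s$,
$$\kappa(M)\ge1-\Delta_s(M,\mathcal P)-\gamma/2.\tag{1}$$

Suppose there are counterexamples $M_s$ for infinitely many $s$. Then $\Delta_s(M_s,\mathcal P)<1$, so $\mathcal P$ has members of side $s$. Draw a random subarray $S$ of $M_s$ of side $s$, and let $\tilde S$ be a nearest member of $\mathcal P$. In each direction, map the elements of $I$ independently and uniformly to $[s]$. Assign the corresponding entries of $S$ to $x$ and those of $\tilde S$ to $w$. Let $\nu_s$ be the distribution of the resulting type.

The measure $\nu_s$ is invariant, and $\nu_s(\mathsf{Agree})=1-\Delta_s(M_s,\mathcal P)$. Any fixed set of indices is mapped injectively with probability $1-o(1)$. Therefore $\nu_s(\mathsf{Keep}_j)=\kappa_j(M_s)+o(1)$, and a subsequence of the $\nu_s$ converges to some $\mu\in\mathcal M$. This $\mu$ satisfies $\mu(\mathsf{Keep}_j)\le\mu(\mathsf{Agree})-\gamma/2$ for every $j$, contrary to the choice of the rules. This proves (1).

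If $\kappa(M)>0$, then some rule and core keep at least this fraction of positions, and validity gives $\Delta(M,\mathcal P)\le1-\kappa(M)$. The same bound is trivial if $\kappa(M)=0$. Together with (1), this proves Part 1. For Part 2 we use the following algorithms.

**Algorithm 1** (Preprocessing)

1. For each rule, draw $\lceil12/\gamma\rceil$ independent uniform cores.
2. For each of these pairs of a rule and a core, estimate the fraction of kept positions by sampling. Use enough samples that all estimates are within $\gamma/8$ with probability $9/10$.
3. If all estimates are zero, store "default". Otherwise store a pair with the largest estimate, together with the entries spanned by its core.

**Algorithm 2** (Query phase at position $\mathbf i$)

1. On "default", return entry $\mathbf i$ of a fixed member of $\mathcal P$.
2. Otherwise read the neighborhood of $\mathbf i$ and apply $\operatorname{Out}$.

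A positive estimate witnesses a kept position, so $\operatorname{Out}$ exists and the output always belongs to $\mathcal P$. For the best rule, a random core keeps a fraction at least $\kappa(M)-\gamma/4$ with probability at least $\gamma/4$. So with probability at least $9/10-e^{-3}>2/3$, such a core is drawn and all estimates are accurate.

In that event a stored pair keeps a fraction at least $\kappa(M)-\gamma/2$, and (1) gives $\Delta(M,M')\le\Delta_s(M,\mathcal P)+\gamma$. If "default" is stored instead, then $\kappa(M)\le\gamma/2$ and the same bound is trivial. The number of queries depends only on $\mathcal P$ and $\gamma$, and we take $s$ larger than it. ∎

### 3.3 Proof of the Main Lemma

**Cells.** A *cell* is a vector $e\in\mathbb Z_{\ge0}^r$. Its direction set is $D(e)=\{a:e_a\ne0\}$, and its *size* is $|D(e)|$. Write $f\preceq e$, and call $f$ a *face* of $e$, if $f_a\in\{0,e_a\}$ for all $a$. A *complex* is a nonempty finite set of cells closed under taking faces. The cells *of a format* are those with $e_a\le n_a$ for all $a$.

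A variable at position $\mathbf i$ *belongs* to the cell obtained by replacing the negative coordinates of $\mathbf i$ by $0$. For matrices, the cell $(0,0)$ owns the core, the cell $(i,0)$ owns row $i$ on the core columns, and the cell $(i,j)$ owns one position.

For $e\neq\mathbf 0$, define polynomial subrings of $R$, and the subfields of $K$ that they generate, as follows. The first row also applies to $e=\mathbf 0$.

| Variables belonging to cells $f$ with | Ring | Field |
|---|---|---|
| $f\preceq e$ | $R_e$ | $K_e$ |
| $f\prec e$ | $R_{\partial e}$ | $K_{\partial e}$ |
| $f\not\succeq e$ | $R_{\bar e}$ | $K_{\bar e}$ |

A superscript $x$ means that only visible variables are used. Put $z_e=\mathfrak p\cap R_e$ and $v_e=\mathfrak p\cap R_e^x$. We abbreviate $(z_f)_{f\prec e}$ to $z_{\prec e}$, and similarly for other families. Objects attached to cells with the same direction set are identified by renaming the positive indices.

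**Windows.** A *window* $W$ selects, for each face of $\mathbf 1$, finitely many variables belonging to it. By renaming, it selects a tuple $y_e$ for every cell. Let $R_e^W=\Lambda[y_{\preceq e}]$ and $R^W_{\partial e}=\Lambda[y_{\prec e}]$. Denote their images in $K$ by $A_e$ and $A_{\partial e}$, and the fraction fields of these by $F_e$ and $F_{\partial e}$.

We say that $W$ *settles* $e$ if $F_e$ is linearly disjoint from $K_{\partial e}$ over $F_{\partial e}$. By convention it always settles $\mathbf 0$. The *$W$-color* of $e$ consists of the ideal $\mathfrak p\cap R_e^W$ and a bit saying whether $e$ is settled.

There are only countably many colors, since $R_e^W$ is countable and Noetherian. The color is a Borel function of $z_e$, since linear disjointness can be expressed by quantifying over finite lists of polynomials.

For each $W$-color $c$ of a nonzero cell, use Fact 2.2 to fix $h_c\in R^W_{\partial e}$, nonzero in $A_{\partial e}$, such that
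$$A_e[1/h_c]\ \text{ is free over }\ A_{\partial e}[1/h_c].\tag{2}$$
For the cell $\mathbf 0$ put $h_c=1$.

**Definition 3.3.** *A* template *has an integer $q$, a window $W$ of visible variables that contains $x_{\mathbf 1}$, and a window $W^+\supseteq W$ that contains $w_{\mathbf 1}$. Given labels $\lambda_f\in[q]$ for all $f\preceq e$, it assigns a $W$-color and a $W^+$-color to $e$, depending only on $D(e)$ and these labels. We require:*

- **(T1)** *Every assigned $W^+$-color is settled.*
- **(T2)** *Every labeling of a complex has a* model*. This is a prime $\mathfrak p\in X$ that has all the assigned colors, in which $w$ satisfies $\mathcal P$, and in which $K_e$ is linearly disjoint from $K_{\bar e}$ over $K_{\partial e}$ for all $e\ne\mathbf 0$.*

A *view* on $e$ consists of labels $\lambda_f$ and field values $\bar y_f$ for the $W$-variables, for all $f\preceq e$. It is *intact* if, for every $f\preceq e$:

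- the assigned $W$-color $c$ of $f$ is settled;
- the ideal of $c$ vanishes at $\bar y$; and
- $h_c(\bar y)\ne0$.

A view on a cell of size $r$ is *agreeing* if its assigned $W^+$-color makes $x_e$ and $w_e$ proportional.

**Claim 3.4 (Template).** *For every $\mu\in\mathcal M$ and $\eta>0$ there are a template and functions $\ell_D$ with values in $[q]$, each decided by the vanishing of finitely many polynomials, with the following property. With probability greater than $\mu(\mathsf{Agree})-\eta$, the view on $\mathbf 1$ with labels $\ell_{D(f)}(v_f)$ and the tautological values in $K$ is intact and agreeing.*

**Claim 3.5 (Lifting).** *Fix a template, an algebraically closed field $\mathbb F$, a format, and an intact view $\omega_0$ on $\mathbf 0$ over $\mathbb F$. One can assign a point of $\mathbb P^m(\mathbb F)$ to every view over $\mathbb F$ that extends $\omega_0$ and lies on a cell of size $r$ of the format, so that:*

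1. *for every choice of labels and values on all cells of the format that extends $\omega_0$, the assigned points form a member of $\mathcal P$; and*
2. *if a view on $e$ is intact and agreeing, and gives $x_e$ a nonzero value, then that value represents its assigned point.*

*Proof of Lemma 3.2.* Let $\mathsf{Keep}$ be the event in Claim 3.4. The template has finitely many colors and their ideals are finitely generated. So this event is finitary, and it involves only visible variables. Let $t$ bound the negative indices that occur in $W$ and in the functions $\ell_D$.

Given $M$ and a core, give each cell of the format its label and values by evaluating on $M$. Negative indices refer to the core and positive indices refer to themselves. The view on $\mathbf 0$ depends only on the entries spanned by the core. It is intact if some neighborhood extending these entries satisfies $\mathsf{Keep}$. The view on a position depends only on that position and its neighborhood. Thus Claim 3.5 supplies the function $\operatorname{Out}$. ∎

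### 3.4 Independence Between Cells

Fix $\mu\in\mathcal M$ and draw $\mathfrak p$ from it. Claim 3.4 rests on two kinds of independence, one probabilistic and one algebraic.

Both use the following symmetry. Take finitely many polynomials from $R_e$ and finitely many from $R_{\bar e}$. In each direction $a$, exchange the positive indices other than $e_a$ that occur in them with unused negative indices. This fixes the first set of polynomials and moves the second into $R_{\partial e}$. A polynomial from a single $R_f$ with $f\not\succeq e$ moves into a single $R_{f'}$ with $f'\prec e$.

**Claim 3.6.** *Let $e\ne\mathbf 0$.*

*(a) Given $z_{\prec e}$, the variable $z_e$ is independent of $(z_f)_{f\not\succeq e}$. The same holds with $v$ in place of $z$.*

*(b) Given $v_{\prec e}$, the variable $v_e$ is independent of $z_{\prec e}$.*

*Proof.* (a) Let $g$ be the indicator of a finitary event about $z_e$. Let $\mathcal A$ be generated by finitely many finitary events, each about some $z_f$ with $f\not\succeq e$. The symmetry above gives
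$$\|\mathbb E[g\mid\mathcal A]\|_2\le\|\mathbb E[g\mid z_{\prec e}]\|_2.$$
By martingale convergence, the same bound holds when we condition on all of $(z_f)_{f\not\succeq e}$. That family includes $z_{\prec e}$, so the two conditional expectations coincide. The proof for $v$ is identical.

(b) Let $g(v_e)$ be bounded, with $\mathbb E[g\mid v_{\prec e}]=0$. Since $v_e$ determines $v_{\prec e}$, it suffices to show that $\mathbb E[g\mid z_{\prec e}]=0$. Write $D=D(e)$, and let $e-a$ denote $e$ with coordinate $a$ set to $0$. The variables $z_{e-a}$ determine $z_{\prec e}$. So it suffices to prove
$$\mathbb E\Big[g(v_e)\prod_{a\in D}h_a(z_{e-a})\Big]=0$$
for measurable functions $h_a$ bounded by $1$.

By invariance, we may average the integrand over all $e\in[N]^D$. Apply Jensen's inequality and Fact 2.4. On the right-hand side, every term in which $e^0$ and $e^1$ differ in all coordinates has expectation zero, by (a) for $v$. The remaining terms contribute $O(1/N)$. Let $N\to\infty$. ∎

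**Claim 3.7.** *Almost surely, for every $e\ne\mathbf 0$:*

*(a) $K_e$ is linearly disjoint from $K_{\bar e}$ over $K_{\partial e}$;*

*(b) $K_e^x$ is linearly disjoint from $K_{\partial e}$ over $K^x_{\partial e}$.*

*Proof.* For a row vector $P$ of polynomials, call a column vector $Q$ of polynomials a *relation* if $Q\ne0$ and $PQ=0$ in $K$. After clearing denominators, every linear dependence is a relation. Since $R$ is countable, we may treat one pair $P,Q$ at a time.

(a) Let $P$ have entries in $R_e$ and let $Q$ have entries in $R_{\bar e}$. Apply the symmetry with $L$ disjoint sets of unused indices, obtaining vectors $Q^1,\dots,Q^L$ over $R_{\partial e}$. Put $Q^0=Q$. The $L+1$ events "$Q^l$ is the only relation in this list" are disjoint and equally likely. Letting $L\to\infty$, we see that almost surely, if $Q$ is a relation then there is a relation over $R_{\partial e}$.

(b) Let $P$ have entries in $R^x_e$. For $J\subseteq D(e)$, call a vector $Q$ over $R_{\partial e}$ *$J$-supported* if each hidden variable in it has an index different from $e_a$ in some direction $a\in J$. Every such vector is $D(e)$-supported, and an $\emptyset$-supported vector is visible. It therefore suffices to show, for $a\in J$, that a $J$-supported relation almost surely yields a $(J\setminus\{a\})$-supported one.

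Write $Q=\Gamma\beta$. Here the matrix $\Gamma$ uses only those variables of $Q$ whose index in direction $a$ is $e_a$, and the vector $\beta$ uses only the others. Put $u^0=P\Gamma$. For $l\ge1$, obtain $u^l$ from $u^0$ by replacing $e_a$, in direction $a$, with the $l$-th unused negative index. Call $l$ *good* if $u^l\beta=0$ in $K$.

Among $0,\dots,L$, the number of good $l$ for which $u^l$ lies outside the span of the other good vectors is at most the length of $\beta$. The indices $l$ play symmetric roles. So almost surely, if $0$ is good, then $u^0$ lies in the span of finitely many good $u^l$ with $l\ge1$.

Suppose now that $Q$ is a relation. By Cramer's rule, the common kernel of these $u^l$ has a basis whose entries are integer polynomials in the entries of the $u^l$. This kernel contains $\beta$, and $\Gamma\beta\ne0$. Hence $\Gamma\beta'\ne0$ for some basis vector $\beta'$. Also $u^0\beta'=0$, so $Q'=\Gamma\beta'$ is a relation.

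All variables of $Q'$ belong to proper faces of $e$. Its hidden variables are those of $\Gamma$, up to a change of index in direction $a$. Each hidden variable of $\Gamma$ has index $e_a$ in that direction, so it differs from $e$ in some direction in $J\setminus\{a\}$. Thus $Q'$ is $(J\setminus\{a\})$-supported. ∎

The next claim represents the types by independent uniform variables, and shows that these variables can be simulated from visible data.

**Claim 3.8.** *Let $(\xi_e)$ be independent and uniform in $[0,1]$. There are Borel maps $\phi_D$ such that $(\phi_{D(e)}(\xi_{\preceq e}))_e$ has the distribution of $(z_e)_e$.*

*Realize the types in this way, and let $\zeta=(\zeta_f)_{f\preceq\mathbf 1}$ be further independent uniform variables. There are Borel maps $\psi_D$ such that, with $\xi'_f=\psi_{D(f)}(v_f,\zeta)$, the pairs $(v_{\mathbf 1},\xi'_{\preceq\mathbf 1})$ and $(v_{\mathbf 1},\xi_{\preceq\mathbf 1})$ have the same distribution.*

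*Proof.* The conditional distribution of $z_e$ given $z_{\prec e}$ depends only on $D(e)$. Sample from it using $\xi_e$, which defines $\phi_D$ recursively. Reveal the cells of any complex in order of size. Claim 3.6(a) shows that the joint distribution is correct.

Now reveal the faces $f$ of $\mathbf 1$ in order of size, each time revealing first $v_f$ and then $\xi_f$. By Claim 3.6(b), the distribution of $v_f$ given the past is its distribution given $v_{\prec f}$. Moreover, $\xi_f$ is independent of the earlier faces, and $v_f$ is a function of $\xi_{\preceq f}$. So the distribution of $\xi_f$ given $v_f$ and the past depends only on $(v_f,\xi_{\prec f})$.

Use $\zeta_f$ to sample $\xi'_f$ from this last distribution, evaluated at $(v_f,\xi'_{\prec f})$. As $v_f$ determines $v_{\prec f}$, the result is a function of $(v_f,\zeta)$. In the simulated process, the past consists of earlier $v$'s and functions of these and $\zeta$. By Claim 3.6(a), the distribution of $v_f$ given this past is again its distribution given $v_{\prec f}$. The two processes thus have the same transition distributions. ∎

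### 3.5 Proof of Claim 3.4

**Settling a cell.** Fix $z_e$ and the tuple $y_e$. The ideal of polynomials over $K_{\partial e}$ that vanish at $y_e$ is finitely generated. If $F_{\partial e}$ contains the coefficients of a generating set, then
$$K_{\partial e}[y_e]=K_{\partial e}\otimes_{F_{\partial e}}F_{\partial e}[y_e],$$
and $e$ is settled. Thus $e$ is settled as soon as the window contains a certain finite set of variables belonging to proper faces of $e$.

If $y_e$ is visible, then by Claim 3.7(b) the generators can almost surely be taken over $K^x_{\partial e}$. In that case visible variables suffice.

Starting from $x_{\mathbf 1}$ and proceeding by decreasing size, we can therefore choose a visible window $W$ that settles all faces of $\mathbf 1$ with probability greater than $1-\eta/3$.

**Choosing representatives.** Use the representation of Claim 3.8. Let $\chi(\xi_{\preceq\mathbf 1})$ list the $W$-colors of all faces of $\mathbf 1$, together with the indicator of $\mathsf{Agree}$. This is a measurable function with countable range.

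For $D\subseteq[r]$ and $j\in[q]$, draw $\alpha_{D,j}$ independently and uniformly from $((j-1)/q,\,j/q)$. Put $\tilde\xi_f=\alpha_{D(f),\lceil q\xi_f\rceil}$. The faces of $\mathbf 1$ have distinct direction sets. So given $\xi$, the point $\tilde\xi_{\preceq\mathbf 1}$ is uniform in the grid cube containing $\xi_{\preceq\mathbf 1}$. By Lebesgue's density theorem, $\Pr[\chi(\tilde\xi)\ne\chi(\xi)]\to0$ as $q\to\infty$.

Call the finitely many points $(\alpha_{D(f),\lambda_f})_{f\preceq e}$, over all direction sets and labels, *representatives*. Each has an absolutely continuous distribution. There are countably many windows and colors. So almost surely, for every window, each representative is a density point of the set on which $\phi_{D(e)}$ has the same color as at that representative. Fix $q$ and $\alpha$ with this property and with
$$\Pr_\xi[\chi(\tilde\xi)\ne\chi(\xi)]<\eta/3.$$

**The template.** The maps $\phi_D$ send the representatives to finitely many types. Proceeding again by decreasing size, choose a window $W^+$ that contains $W$ and $w_{\mathbf 1}$ and settles all these types. Assign to each labeled cell the two colors of the type of its representative. This gives (T1).

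For (T2), take a labeled complex with $N$ cells. Condition on each $\xi_e$ lying within $\tau$ of $\alpha_{D(e),\lambda_e}$, an event of positive probability. For small $\tau$, the density property shows that each cell has both assigned colors with conditional probability greater than $1-1/N$. Hence all assigned colors occur together with positive $\mu$-probability. The other requirements on a model hold almost surely, by the definition of $\mathcal M$ and Claim 3.7(a).

**The labels.** With probability greater than $\mu(\mathsf{Agree})-2\eta/3$, the event $\mathsf{Agree}$ holds, $W$ settles all faces of $\mathbf 1$, and $\chi(\tilde\xi)=\chi(\xi)$. In that case the labels $\lceil q\xi_f\rceil$ assign to every face its true $W$-color. The resulting view is then intact and agreeing.

Whether this view is intact and agreeing depends only on $v_{\mathbf 1}$ and the labels. By Claim 3.8, we may therefore replace the labels by $\lceil q\psi_{D(f)}(v_f,\zeta)\rceil$. Fix $\zeta$ so that the probability does not decrease. Each label is now a Borel function of $v_f$.

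Finitary events form an algebra that generates the Borel sets. We can thus approximate these functions by functions $\ell_D$ that depend on finitely many polynomials, with total error probability less than $\eta/3$. ∎

### 3.6 Proof of Claim 3.5

For a view on $e$, the assigned $W^+$-color determines fields $F^+_{\partial e}\subseteq F^+_e$. The assigned $W$-color determines their subrings $A_{\partial e}\subseteq A_e$. By (T2), these objects are consistent with one another and with those of the faces.

Well-order *all* views over $\mathbb F$ that extend $\omega_0$ and lie on cells of the format, with smaller cells first. Treating all views at once is what makes the output local.

We construct an increasing chain of fields $\Omega$ with compatible places $(\mathcal O,\rho)$ into $\mathbb F$, taking unions at limit stages. At the step of a view $\omega$ on $e$, we construct an embedding $\theta_\omega$ of $F_e^+$ into the enlarged field, such that:

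- **(L1)** $\theta_\omega$ extends the embeddings of the faces of $\omega$.
- **(L2)** If $e\neq\mathbf 0$, then $\theta_\omega$ maps a transcendence basis of $F_e^+$ over $F^+_{\partial e}$ to a set that is algebraically independent over the previously constructed field.
- **(L3)** If $\omega$ is intact, then $\theta_\omega(A_e)\subseteq\mathcal O$, and on $A_e$ the map $\rho\theta_\omega$ is evaluation at $\bar y$.

For $\omega_0$ take $\Omega=F^+_{\mathbf 0}$. Since $\omega_0$ is intact, evaluation is a homomorphism $A_{\mathbf 0}\to\mathbb F$. Extend it to a place by Fact 2.1.

**Gluing.** We first derive a consequence of (L1) and (L2). Let a complex $\mathcal I$ carry labels and values extending $\omega_0$, and suppose that all its views have been processed. Take any model of its labels, and let $F^+_{\mathcal I}\subseteq K$ be the field generated by the $F_e^+$ with $e\in\mathcal I$. We claim that
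$$\text{the embeddings of these views extend to one embedding }F^+_{\mathcal I}\to\Omega.\tag{3}$$

Use induction on $|\mathcal I|$, the case $\mathcal I=\{\mathbf 0\}$ being trivial. Let $e$ be the cell whose view was processed last. Then $\mathcal J=\mathcal I\setminus\{e\}$ is a complex, and $F^+_{\partial e}\subseteq F^+_{\mathcal J}\subseteq K_{\bar e}$.

By (T1) and (T2), the field $F_e^+$ is linearly disjoint from $F^+_{\mathcal J}$ over $F^+_{\partial e}$. So $F^+_{\mathcal J}\otimes_{F^+_{\partial e}}F^+_e$ is a domain with fraction field $F^+_{\mathcal I}$. By induction and (L1), this domain maps to $\Omega$. The map is injective on $F^+_{\mathcal J}[T]$, where $T$ is the transcendence basis in (L2). By Fact 2.3 it is injective, which proves (3).

**The inductive step.** Let $\omega$ be the next view, on a cell $e\ne\mathbf 0$. Apply (3) to the proper faces of $e$, using a model of the labels of $\omega$. This gives an embedding $\theta:F^+_{\partial e}\to\Omega$. Form
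$$C=\Omega\otimes_{F^+_{\partial e}}F^+_e.$$
We define a subring $B$ with $\mathcal O\subseteq B\subseteq C$, and an extension $\tau:B\to\mathbb F$ of $\rho$. If $\omega$ is not intact, take $B=\mathcal O$ and $\tau=\rho$.

Suppose that $\omega$ is intact, and let $h=h_c$ for its $W$-color $c$. Its faces are intact too. By (L3), $\theta$ maps $A_{\partial e}$ into $\mathcal O$, and $\rho\theta$ is evaluation on this ring. Since $h(\bar y)\ne0$, the element $\theta(h)$ is a unit of $\mathcal O$. We may therefore put
$$B=\mathcal O\otimes_{A_{\partial e}[1/h]}A_e[1/h].$$

By (2), $A_e[1/h]$ has a basis over $A_{\partial e}[1/h]$. This basis is linearly independent over $F_{\partial e}$. Because $W$ settles $e$ in the model, it is also independent over $F^+_{\partial e}\subseteq K_{\partial e}$. Hence it is independent over $\Omega$ in $C$, and the natural map $B\to C$ is injective. The homomorphism $\rho$ and evaluation at $\bar y$ agree on $A_{\partial e}[1/h]$, so together they define $\tau$.

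In both cases, $B\setminus\ker\tau$ is a multiplicative subset of $C$ that does not contain $0$. Some prime of $C$ avoids it, and hence so does some minimal prime $\mathfrak q$. Let the enlarged field be $\operatorname{Frac}(C/\mathfrak q)$, and let $\theta_\omega$ be the natural embedding.

Then (L1) holds by construction, and (L2) holds by Fact 2.3. Since $\mathfrak q\cap B\subseteq\ker\tau$, the map $\tau$ is defined on the image of $B$. Extend it to a place by Fact 2.1. This place extends $\rho$ and satisfies (L3).

**The output.** Let $\Omega$ be the final field. To a view $\omega$ on a cell $e$ of size $r$, assign the reduction of the nonzero vector $\theta_\omega(w_e)$.

Given labels and values on all cells of the format, choose a model and apply (3). The vectors $\theta_\omega(w_e)$ are then the images of the hidden entries of the model under a single field embedding. They satisfy all identities of $\mathcal P$, and so do their reductions. This proves the first assertion.

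If $\omega$ is agreeing, then $\theta_\omega(w_e)$ and $\theta_\omega(x_e)$ represent the same point. If $\omega$ is also intact, then by (L3) the vector $\theta_\omega(x_e)$ has coordinates in $\mathcal O$, and $\rho$ maps it to the given value of $x_e$. This proves the second assertion, and completes the proof of Theorem 1.3. ∎

## 4 Applications and Counterexamples

### 4.1 Proof of Theorem 1.5

We may replace $\mathbb F$ by its algebraic closure. Form an array $M$ of order $k$. Its entry at $u$ consists of the projective points $[1:f_D(u_D)]$ for all $D$, together with the point $[1:\text{coefficients of }P]$. Let $\mathcal P$ require that:

- component $D$ depends only on $u_D$;
- the coefficient component is constant; and
- every entry satisfies the homogenized equation, with the coefficients read from that entry.

These are integer identities that depend only on $k$ and $d$. Take $s$ from Theorem 1.3 for $\gamma'=\gamma/2^{k+1}$, and let $\delta=\gamma'/s^k$. Replace each element of each $V_a$ by $s$ copies, so that all sides are at least $s$.

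A union bound gives $\Delta_s(M,\mathcal P)\le\gamma'$. So some $M'\in\mathcal P$ lies within distance $2\gamma'<1$ of $M$. The two arrays agree somewhere, and therefore have the same coefficient component. Let $E_D$ be the set on which their $D$-components differ. It has density at most $2\gamma'$. If $u$ avoids all these sets, then $M_u=M'_u$ and the equation holds at $u$.

Finally, retain one random copy of each element. The expected sum of the densities of the sets $E_D$ is at most $2^k\cdot2\gamma'=\gamma$, so some choice of copies works. ∎

### 4.2 Proof of Corollary 1.6

We use the counting argument of Král', Serra and Vena [KSV09]. Map $z\in G^k$ to $(x,y)=\sum_j(b_j,-a_j)z_j$. This homomorphism is onto, and
$$L_i(x,y)=\sum_{j\ne i}(a_ib_j-a_jb_i)z_j$$
depends only on $z_{-i}=(z_j)_{j\ne i}$. Theorem 1.5 gives sets $E_i\subseteq G^{k-1}$ of density at most $\gamma/k^2$, such that the equation holds whenever $z_{-i}\notin E_i$ for all $i$.

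Put $g$ in $E$ if, for some $i$, the set $E_i$ contains at least a $1/k$-fraction of the fiber $\{z_{-i}:L_i=g\}$. Then $E$ has density at most $\gamma$.

Suppose that no $L_i(x,y)$ lies in $E$, and choose a uniform preimage $z$ of $(x,y)$. The projection $z\mapsto z_{-i}$ is injective on these preimages. Both the set of preimages and the fiber have $|G|^{k-2}$ elements, so $z_{-i}$ is uniform in its fiber. By a union bound, some preimage avoids every $E_i$. ∎

### 4.3 Proof of Corollary 1.8

Split $V$ into $k=\lceil2r^2/\gamma\rceil$ nearly equal parts. At most a $\gamma/2$-fraction of $r$-tuples meet a part twice. Let $M(G)$ be the array on $V_1\times\dots\times V_k$ whose entry at $u$ lists the labels of all $r$-tuples of distinct vertices from $u$.

Let $\mathcal P$ consist of all arrays, of all formats, that arise in this way from members of $\mathcal H$. It passes to subarrays. It is also Zariski closed, because images of projective varieties under morphisms are closed. Take $s$ from Theorem 1.3 for $\gamma/4$.

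For large $s'$, a random set of $s'$ vertices contains $s$ vertices from each part with probability at least $1-\gamma/8$. Hence $\Delta_s(M(G),\mathcal P)\le\gamma/4$, and there is $G'\in\mathcal H$ with $\Delta(M(G),M(G'))\le\gamma/2$. On each product of $r$ distinct parts, $G$ and $G'$ differ on at most a $\gamma/2$-fraction of tuples. Thus $\Delta(G,G')\le\gamma$. ∎

### 4.4 Proof of Proposition 1.4

For entries in $\mathbb C$, take the polynomial
$$x_{11}x_{12}x_{21}x_{22}\left(x_{11}^{-1}-x_{12}^{-1}-x_{21}^{-1}+x_{22}^{-1}\right).$$
Let $M$ be an $n\times n$ matrix with $M_{ij}=1/(i-j)$ off the diagonal. Every submatrix that avoids the diagonal satisfies the identity, so $\Delta_s(M,\mathcal P)\le s^2/n$.

Now consider rows $i,i'$ and columns $i,j'$, where $i,i',j'$ are distinct. If the three off-diagonal entries are unchanged, the polynomial equals $x_{12}x_{21}x_{22}\ne0$, whatever the value of $x_{11}$. Averaging over $i,i',j'$ gives $\Delta(M,\mathcal P)\ge1/3-o(1)$.

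For entries in $\mathbb P^1(\mathbb R)$, take the homogenization of $\det(x_{ij}^2)_{i,j\le4}$. Let $M_{ij}=\sqrt{(i-j)^2-1/2}$ off the diagonal. The matrix $((i-j)^2-1/2)_{i,j}$ factors as $UQU^{\top}$, where $U$ has rows $(1,i,i^2)$ and $Q$ is invertible. So it has rank $3$, and all its $3\times3$ minors are nonzero. Again $\Delta_s(M,\mathcal P)\le s^2/n$.

Consider a $4\times4$ submatrix with exactly one diagonal position, holding the point $[x_0:x_1]$. If the other $15$ entries are unchanged, the identity forces $x_1^2+x_0^2/2=0$. This has no real projective solution. Averaging gives $\Delta(M,\mathcal P)\ge1/15-o(1)$. ∎

## 5 Reconstruction Inside an Arbitrary Field

This section proves Theorem 1.7, independently of Section 3. We express the sample through boundedly many of its own slices, which are jointly universal, and apply the same expression to $M$. Universality at high rank is a known phenomenon [KZ20], as is its detection by small subtensors in various forms [Kar22, DK23]. We prove the version we need directly, using a diagonalization in the style of Brauer [Bra45].

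A *form on* a nonempty set $D\subseteq[r]$ is a multilinear function of vectors $(u_a)_{a\in D}$. Its *order* is $|D|$. A *slice* fixes at least one of the arguments, but not all of them. A *coordinate slice* fixes them to standard basis vectors.

A *partition polynomial* on $D$ is a linear combination of products of forms whose direction sets partition $D$. A point $u$ is *$\sigma$-sparse* if each $u_a$ has at most $\sigma$ nonzero coordinates. The *profile* of a list of forms is $(N_r,\dots,N_1)$, where $N_j$ counts the forms of order $j$. Profiles are well-ordered lexicographically.

A list $B=(B_1,\dots,B_N)$ of forms on sets $D_1,\dots,D_N$ is *$k$-universal* if every list of forms on the same sets, with arguments in $\mathbb F^k$, is obtained from $B$ by a single choice of linear maps $L_1,\dots,L_r$.

**Lemma 5.1.** *For all $r,k,N$ there is $\sigma$ such that every list of $N$ forms, over any field, satisfies one of the following.*

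1. *It is $k$-universal when confined to some set of at most $\sigma$ indices in each direction.*
2. *Some member is a partition polynomial in the other members and in at most $\sigma$ coordinate slices of members, where these slices have smaller order than that member.*

### 5.1 Proof of Theorem 1.7

Start with the list $(S)$. While the second alternative of Lemma 5.1 holds, replace the member in question by the slices. Each step lowers the profile, and from a given profile only finitely many profiles can result. By induction on profiles, the process ends within bounds that depend only on $r$ and $k$.

We obtain an identity $S=\Phi(B)$. Here $\Phi$ is a partition polynomial, and $B$ is a list of at most $C_0=C_0(r,k)$ forms, each equal to $S$ or to a coordinate slice of $S$. There is also a set $J\subseteq[s]$ of size at most $C_0$ that contains all fixed indices of these slices, and on which $B$ is $k$-universal.

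Let $\hat B$ be the corresponding list for $M$, and output $M'=\Phi(\hat B)$. An entry of $M'$ requires at most $C_0$ queries. Every $k\times\dots\times k$ restriction of $M'$ equals $\Phi(B')$ for some list $B'$ with arguments in $\mathbb F^k$. By universality, it is a restriction of $\Phi(B)=S$.

For the distance bound we use sample compression [LW86]. A *description* consists of $J$ and the specification of the slices. There are at most $s^{C_1}$ descriptions, where $C_1=C_1(r,k)$. A universal list attains every tuple of values, and $\Phi$ has degree at most one in each variable. So a description and the sampled positions indexed by $J$ determine at most one $\Phi$, and hence at most one candidate $M'$.

The actual output agrees with $M$ at all $s$ sampled positions. A fixed candidate that is $\gamma$-far from $M$ agrees with it at the samples outside $J$ with probability at most $(1-\gamma)^{s-C_0}$. Therefore
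$$\Pr[\Delta(M,M')>\gamma]\le s^{C_1}(1-\gamma)^{s-C_0}.$$
Take $\gamma=C\ln s/s$ with $C$ large. Then either $\gamma\ge1$ and there is nothing to prove, or this probability is at most $1/6$. ∎

### 5.2 Proof of Lemma 5.1

**Claim 5.2.** *For all $r,N$ there is $\sigma$ such that the following holds. Let $\mathcal G$ be a list of at most $N$ forms on subsets of $D$. Suppose that a form $F$ on $D$ vanishes at every $\sigma$-sparse common zero of $\mathcal G$. Then $F$ is a partition polynomial in the members of $\mathcal G$ and in at most $\sigma$ coordinate slices of $F$ and of these members.*

*Proof.* Use induction on the profile of $\mathcal G$. If $\mathcal G$ is empty, then $\sigma=1$ forces $F=0$. Otherwise let $G\in\mathcal G$ have maximum order, let $D_G$ be its direction set, and put $\mathcal G'=\mathcal G\setminus\{G\}$. Choose $\sigma'$ that works for every list obtained from $\mathcal G'$ by adding at most $2^rN$ forms of smaller order than $G$. We will take $\sigma\ge2\sigma'$.

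If $G$ vanishes at all $\sigma'$-sparse zeros of $\mathcal G'$, then so does $F$, and induction applies. Otherwise there is a $\sigma'$-sparse zero $u$ of $\mathcal G'$ with $G(u)=1$. We may assume that $u_a=0$ outside $D_G$. Let $\mathcal G''$ consist of $\mathcal G'$ and all slices of members of $\mathcal G$ at the vectors of $u$.

Let $y$ be a $\sigma'$-sparse zero of $\mathcal G''$. For $J\subseteq D_G$, obtain $y^J$ by replacing $y_a$ with $u_a$ for $a\in J$. Every member of $\mathcal G'$ vanishes at every $y^J$. When $\emptyset\ne J\ne D_G$, so does $G$, and hence so does $F$.

Choose scalars with $\prod_{a\in D_G}c_a=-G(y)$, and add $c_au_a$ to $y_a$ for each $a\in D_G$. By multilinearity, the resulting point is a $2\sigma'$-sparse zero of $\mathcal G$. Expanding $F$ at this point gives
$$0=F(y)-G(y)F(y^{D_G}).$$

Put $H(y)=F(y^{D_G})$, which is a slice of $F$ or a constant. We have shown that induction applies to $F-GH$ and $\mathcal G''$. Slices of $F-GH$ are partition polynomials in $G$ and in slices of $F$ and $G$. Each slice at sparse vectors is a linear combination of boundedly many coordinate slices. Substituting these expressions gives the required form of $F$. ∎

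*Proof of Lemma 5.1.* List all pairs $(\alpha,\mathbf i)$ with $\alpha\in[N]$ and $\mathbf i\in[k]^{D_\alpha}$ as $(\alpha_j,\mathbf i^j)$, $j=1,\dots,p$, by nondecreasing $|D_{\alpha_j}|$. Let $\sigma_0$ be the bound of Claim 5.2 for $Np^r$ forms.

We try to choose $\sigma_0$-sparse points $u^1,\dots,u^p$ in turn, with $u^j_a=0$ outside $D_{\alpha_j}$. At step $j$ we require, for every $\beta$ with $|D_\beta|\le|D_{\alpha_j}|$ and every tuple $(j_a)_{a\in D_\beta}$ with maximum $j$, that
$$B_\beta\big((u_a^{j_a})_{a\in D_\beta}\big)=\begin{cases}1&\text{if }\beta=\alpha_j\text{ and all }j_a=j,\\0&\text{otherwise.}\end{cases}\tag{4}$$

The nontrivial zero conditions say that $u^j$ is a common zero of at most $Np^r$ forms on subsets of $D_{\alpha_j}$. Each of these forms is either another member of the list, or a slice of a member at sparse vectors with order smaller than $|D_{\alpha_j}|$. If step $j$ is impossible, then by scaling, $B_{\alpha_j}$ vanishes at all their $\sigma_0$-sparse common zeros. Claim 5.2 then gives the second alternative.

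Suppose that all steps succeed. For scalars $c_j$, obtain $\tilde u^j$ by multiplying one of the vectors $u_a^j$, $a\in D_{\alpha_j}$, by $c_j$. Let $L_a$ send the $i$-th basis vector of $\mathbb F^k$ to the sum of $\tilde u^j_a$ over those $j$ with $a\in D_{\alpha_j}$ and $i^j_a=i$.

Expand entry $\mathbf i^j$ of $B_{\alpha_j}\circ L$. By (4), it equals $c_j$ plus terms that involve only points $\tilde u^{j'}$ with $|D_{\alpha_{j'}}|<|D_{\alpha_j}|$. Choosing the $c_j$ in order, we can give all these entries any prescribed values. The maps $L_a$ use at most $p\sigma_0$ indices in each direction, so the first alternative holds. ∎

## A Proof of Fact 2.3

The ring $C_0=L_2\otimes_{L_0}L_0(T)$ is a localization of $L_2[T]$, and hence a domain. Since $L_1$ is algebraic over $L_0(T)$, the ring $C=C_0\otimes_{L_0(T)}L_1$ is free and integral over $C_0$.

By freeness, nonzero elements of $C_0$ are not zero divisors in $C$. Every element of a minimal prime is a zero divisor, and this proves the first assertion.

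Now let $C$ be a domain and let $u\in C$ be nonzero. A monic equation of least degree for $u$ over $C_0$ has a nonzero constant term, which lies in $uC$. Clearing its denominator gives a nonzero element of $uC\cap L_2[T]$. ∎
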